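# A Note on the Efficiency of Least Squares Estimation

Claude

*Autonomous unpublished manuscript*

In the regression model with normal errors, entropy conditions give the least squares estimator the optimal rate of convergence. It is shown that at a nonparametric rate it cannot have the optimal constant. For every compact class and every $\nu>0$, there is an estimator that beats least squares at all regression functions by a factor depending only on $\nu$, when risks are integrated over the noise level with the weight belonging to the rate $n^{-1/(2+\nu)}$. In white noise, efficiency under even one prior forces the rate $n^{-1/2+o(1)}$. For classes of finite metric dimension, efficiency forces asymptotic linearity.

*2020 Mathematics Subject Classification:* 62G08, 62C15, 62F12, 62J02.
*Keywords & Phrases:* least squares, efficiency, Bayes risk, metric entropy, heat flow.

## 1. Introduction

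A rate of convergence describes an estimator up to a constant factor, and the classical case for least squares rests on that factor. In a smooth parametric model with normal errors, least squares is asymptotically as good as the Bayes estimator for a smooth prior (see IBRAGIMOV AND HAS'MINSKII (1981)). VAN DE GEER (1986) freed the *rate* from smoothness assumptions. Finite metric dimension gives $n^{-1/2}$, and entropy of order $\delta^{-\nu}$, $\nu<2$, gives $n^{-1/(2+\nu)}$, in agreement with the minimax theory of BIRGÉ (1983). We ask whether efficiency extends in the same way. It does not, whatever the class and whatever the prior.

Consider

$$y_k=g_0(x_k)+\epsilon_k,\quad k=1,\dots,n,\quad g_0\in\mathcal G,$$

with arbitrary fixed $x_k$ and independent $N(0,\sigma^2)$ errors. Give $\mathbb R^n$ the empirical inner product $(f,g)=\frac1n\sum f(x_k)g(x_k)$, with norm $\|\cdot\|$. Then

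$$y=g_0+\sqrt t\,Z,\qquad t=\sigma^2/n,$$

where $Z$ is standard normal for this inner product. Write $W(f)=(Z,f)$.

We also allow the *white noise model*. There $W$ is the isonormal process on a separable Hilbert space, one observes $(g_0,f)+\sqrt t\,W(f)$ for all $f$, and $1/t$ is the sample size. Throughout, $\mathcal G$ is compact and $W$ has continuous paths on $\mathcal G$. Continuity is automatic in the regression model. The least squares estimator $\hat g$ maximizes

$$(g_0,g)+\sqrt t\,W(g)-\tfrac12\|g\|^2,\qquad g\in\mathcal G.$$

It is almost surely unique (KIM AND POLLARD (1990), Lemma 2.6).

Let $R(t,g)=\mathbb E_g\|\hat g-g\|^2$. For a prior $\pi$ on $\mathcal G$, let $R(t,\pi)=\int R(t,g)\,d\pi$, and let $B(t,\pi)$ be the Bayes risk, which is attained by the posterior mean $m$. Thus

$$R(t,\pi)-B(t,\pi)=\mathbb E\|\hat g-m\|^2. \tag{1.1}$$

Call least squares *efficient* if $B/R\to1$. Put

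$$a=\frac2{2+\nu},\qquad \kappa(\nu)=\frac{\nu(3+\nu)}{2(2+\nu)(4+\nu)(4+3\nu)}\,\min\Big(1,\frac4{\nu^2}\Big).$$

The rate $n^{-1/(2+\nu)}$ corresponds to a risk of order $t^a$. Our main result, Theorem 2.5, implies that for all $\mathcal G$, $\pi$ and $\nu>0$,

$$\int_0^\infty \frac{B(t,\pi)}{t^a}\,\frac{dt}t\ \le\ (1-\kappa(\nu))\int_0^\infty \frac{R(t,\pi)}{t^a}\,\frac{dt}t. \tag{1.2}$$

No convexity, smoothness or entropy bound is needed.

Losses of efficiency are known in particular models: for balls and ellipsoids they go back to STEIN (1956) and PINSKER (1980), and for change points to IBRAGIMOV AND HAS'MINSKII (1981). The general theory compares risks up to constants. For convex classes, CHATTERJEE (2014) shows that least squares cannot be beaten everywhere by more than a universal factor, and PRASADAN AND NEYKOV (2024) characterize when it has the minimax rate.

The closest work concerns the integrals in (1.2) for $\nu=2$. PATHAK AND ZHIVOTOVSKIY (2026) express Gaussian width as an integral of least squares risks, and ZADIK (2026) compares such an integral with that of the Bayes risk. For a version based on optimal transport, [4, Corollary 6] shows that the comparison is strict unless the prior is a point mass. We know of no earlier gap that is uniform over classes and priors. Our proof uses the heat flow transport of OTTO AND VILLANI (2000) and KIM AND MILMAN (2012), and Bochner's identity.

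## 2. Main results

We begin with finite-dimensional models. Say that $\mathcal G$ has *metric dimension at most $r$*, with constant $A$, if for all $\delta>0$ and $j\ge0$

$$\text{every ball of radius }2^j\delta\text{ in }\mathcal G\text{ is covered by }A2^{jr}\text{ balls of radius }\delta. \tag{2.1}$$

Let $T\ni0$ satisfy (2.1). Dudley's entropy bound gives, for $\delta\le\rho$,

$$\mathbb E\sup\{W(g-g'):\ g,g'\in T,\ \|g\|,\|g'\|\le\rho,\ \|g-g'\|\le\delta\}\le C\delta\sqrt{\log(2\rho/\delta)}. \tag{2.2}$$

Gaussian concentration on dyadic shells then gives

$$\mathbb E\Big[\sup_{g\in T}\big(W(g)-\tfrac14\|g\|^2\big)\Big]^2\le C. \tag{2.3}$$

Here $C$ depends only on $A$ and $r$. Write $l(g)=W(g)-\frac12\|g\|^2$.

LEMMA 2.1: *Let $T\ni 0$ be a closed subset of $\ell^2$ satisfying (2.1). Let $\mu\ne0$ be a measure on $T$ for which $\mu(\|g\|\le\rho)$ grows at most polynomially. If the maximizer of $l$ on $T$ equals $\int ge^{l}d\mu/\int e^ld\mu$ almost surely, then $T$ is a linear space of dimension at most $r$.*

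PROOF: For $h\in\ell^2$, let $F(h)=\max_T[l(g)+(h,g)]$, and let $m(h)$ be the mean of the probability measure proportional to $e^{l(g)+(h,g)}d\mu$. By the Cameron–Martin theorem, almost surely $m(h)$ attains this maximum for all $h$ in a countable dense set. Fix such a sample path, with the supremum in (2.3) finite.

The function $m$ is continuous. Hence, for every $h$, $m(h)$ lies in $T$ and is a subgradient of the convex function $F$. It follows that $F$ is differentiable, with gradient $m$.

Let $x=(g_1+g_2)/2$ with $g_1,g_2\in T$. Then $(h,x)-F(h)\le-(l(g_1)+l(g_2))/2$ for all $h$. If $h_\varepsilon$ maximizes $(h,x)-F(h)-\frac\varepsilon2\|h\|^2$, comparison with $h=0$ shows that $\varepsilon\|h_\varepsilon\|^2$ stays bounded as $\varepsilon\downarrow0$. Therefore

$$x-m(h_\varepsilon)=\varepsilon h_\varepsilon\to0,$$

and $x\in T$. So $T$ is convex. By (2.1), its span $V$ has dimension at most $r$.

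For $h\in V$, $m(h)$ is now the projection of $P_VZ+h$ on $T$, where $P_V$ denotes orthogonal projection. It equals $P_VZ+h$ on a nonempty open subset of $V$. Since $m$ is real analytic, it does so on all of $V$. Thus $T=V$. □

Let

$$\Delta(t,g)=\inf_V\ \mathbb E_g\|\hat g-g-\sqrt t\,P_VZ\|^2,$$

the infimum being over linear spaces of dimension at most $r$. If $\Delta=o(t)$, then $\hat g$ behaves as in a linear model: it is asymptotically normal, and $\|\hat g-g\|^2/t$ is asymptotically chi-square.

THEOREM 2.2: *Let the classes $\mathcal G_n$ satisfy (2.1) with the same $A$ and $r$, and let $\pi_n$ be any priors on them. If $R(t_n,\pi_n)-B(t_n,\pi_n)=o(t_n)$, in particular if least squares is efficient, then*

$$\int\Delta(t_n,g)\,d\pi_n=o(t_n).$$

PROOF: Rescale so that $t_n=1$. By (2.3), $\mathbb E_g\|\hat g-g\|^4\le C$, so $R$ and $\Delta$ are bounded. Write $\pi_n(g,\rho)$ for the mass of the closed ball of radius $\rho$ around $g$, and put

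$$Q_n(g)=\sum_{j\ge0}2^{-(r+1)j}\,\frac{\pi_n(g,2^j)}{\pi_n(g,1)}.$$

The integral of $1/\pi_n(g,1)$ over a set of diameter at most 1 is at most 1. Fubini's theorem and (2.1) therefore give $\int Q_n\,d\pi_n\le C$.

Suppose the conclusion fails. By (1.1) and Markov's inequality, along a subsequence there are points $g_n$ with

$$\Delta(1,g_n)\ge\varepsilon>0,\qquad Q_n(g_n)\le C',\qquad \mathbb E_{g_n}\|\hat g-m\|^2\to0.$$

Translate $g_n$ to 0, and set $\mu_n=\pi_n/\pi_n(0,1)$. Then $\mu_n(\|g\|\le\rho)\le C''\rho^{r+1}$ for $\rho\ge1$.

For $j=1,2,\dots$, take a $1/j$-net of $\mathcal G_n\cap\{\|g\|\le j\}$, of size bounded in $n$, and orthonormalize these points in order. This places each $\mathcal G_n$ isometrically in $\ell^2$, in such a way that bounded subsets of $\bigcup_n\mathcal G_n$ are relatively compact. Along a further subsequence, $\mathcal G_n$ converges locally in the Hausdorff sense to a closed set $T\ni0$, and $\mu_n$ converges vaguely to a nonzero measure $\mu$ on $T$ of polynomial growth. The sets $T$ and $\mathcal G_n\cup T$ satisfy (2.1) with a larger $A$.

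Use one process $W$ for all $n$. By (2.3), the region $\|g\|>\rho$ has a uniformly small effect on the maximizers and posterior means when $\rho$ is large. On the remaining part of $\mathcal G_n\cup T$, (2.2) lets us approximate $W$ uniformly, in probability, by a continuous interpolation of its values on a finite net of $T$. Hence $\hat g$ and $m$ converge in probability to their counterparts for $(T,\mu)$; for $\hat g$ we use uniqueness of the limiting maximizer.

The two limits coincide. By Lemma 2.1, $T$ is a linear space of dimension at most $r$, so $\hat g\to P_TZ$ in probability, and in mean square by the fourth moment bound. Approximating a basis of $T$ by elements of $\mathcal G_n$ gives $\Delta(1,g_n)\to0$, a contradiction. □

For infinite-dimensional models there is no limit set to work with. Instead we compare different noise levels along a flow. Lemma 2.3 shows that least squares can only be close to the posterior mean if that mean hardly moves along the flow. Lemma 2.4 shows that it has to move when the Bayes risk is strictly concave in $t$.

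Let $\pi$ have finite support, spanning a space $E$ of dimension $d$, and abbreviate $R(t)=R(t,\pi)$, $B(t)=B(t,\pi)$. Let $p_t$ be the density on $E$ of $\pi*N(0,tI)$, and $v_t=\nabla\log p_t$. The posterior mean depends only on $x=P_Ey$, and equals

$$m_t(x)=x+tv_t(x).$$

This function and its spatial derivatives are bounded, locally uniformly in $t>0$. Define $X_t$ by

$$\dot X_t=-\tfrac12v_t(X_t),\qquad X_1\sim p_1.$$

Since $\partial_tp_t=\frac12\operatorname{div}(p_tv_t)$, the vector $X_t$ has density $p_t$ for all $t>0$.

For random vectors, write $\langle U,V\rangle=\mathbb E(U,V)$ and $|U|^2=\langle U,U\rangle$. The Fisher information $|v_t(X_t)|^2$ is at most $d/t$. So $X_t$ has a mean square limit $X_0\sim\pi$ as $t\downarrow0$. Put

$$M_t=m_t(X_t),\qquad h_t=M_t-X_0.$$

Both $|h_t|^2$ and $B(t)$ are bounded, and are $O(t)$ as $t\downarrow 0$.

LEMMA 2.3: *For $T\le\infty$ and $u>0$,*

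$$\int_0^T|h_t|^2t^{-3/2}dt\le\int_0^T(R-B)(t)\,t^{-3/2}dt, \tag{2.4}$$

$$\inf_\xi\int_u^\infty|h_t-\xi|^2t^{-3/2}dt\le\int_u^\infty(R-B)(t)\,t^{-3/2}dt, \tag{2.5}$$

*where $\xi$ ranges over random vectors.*

PROOF: Take $W$ independent of the flow, and let $\Gamma_t$ minimize

$$L_t(g)=t^{-1/2}\|X_t-g\|^2-2W(g-P_Eg),\qquad g\in\mathcal G.$$

For each $t$, the pair $(\Gamma_t,M_t)$ has the law of $(\hat g,m)$. Thus $|\Gamma_t-M_t|^2=R(t)-B(t)$. Because $\dot X_t=(X_t-M_t)/2t$,

$$\frac d{dt}L_t(g)=\tfrac12t^{-3/2}\big(\|X_t-M_t\|^2-\|g-M_t\|^2\big).$$

The function $\min L_t$ is locally Lipschitz. Where it is differentiable, its derivative is this expression at $g=\Gamma_t$. Hence, for $0<u<T<\infty$,

$$0\le L_T(\Gamma_u)-\min L_T=\tfrac12\int_u^T\big(\|\Gamma_t-M_t\|^2-\|\Gamma_u-M_t\|^2\big)t^{-3/2}dt.$$

Take expectations and let $T\to\infty$ to get (2.5).

Next, $L_u(\Gamma_u)\le L_u(X_0)$ and $W(g-P_Eg)$ is bounded on $\mathcal G$. So $\Gamma_u\to X_0$ in probability as $u\downarrow0$, and Fatou's lemma gives (2.4). □

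LEMMA 2.4: *Let $\varphi(t)=B(t)+|h_t|^2$ and $\psi(t)=|\int_0^1h_{st}\,ds|^2$. Then for all $T>0$,*

$$\psi(T)\le6\int_0^1s^2\psi(sT)\,ds+\frac12\int_0^1(1-6s+6s^2)\,\varphi(sT)\,ds. \tag{2.6}$$

PROOF: Let $A_tf=-\operatorname{div}\nabla f-(v_t,\nabla f)$, acting on vectors coordinatewise. This is a nonnegative self-adjoint operator on $L^2(p_t)$. Its kernel consists of the constants, and the smooth compactly supported functions form a core (BAKRY, GENTIL AND LEDOUX (2014), Section 3.2).

The heat equation gives $\frac d{dt}v_t(X_t)=-\frac12(A_tv_t)(X_t)$. Also $A_tx=-v_t$, and $|M_t|^2=|X_0|^2-B(t)$. Therefore

$$\dot M_t=-\tfrac12A_tM_t,\qquad \langle M_t,\dot M_t\rangle=-\tfrac12\dot B(t). \tag{2.7}$$

Here we identify $f\in L^2(p_t)$ with the random variable $F=f(X_t)$, so that all the $A_t$ act on one Hilbert space.

The quadratic form of $A_t$ is $q_t(F)=|\nabla f(X_t)|^2$. The Jacobian $J_t$ of $X_1\mapsto X_t$ satisfies $\dot J_t=-\frac12\nabla v_t(X_t)J_t$, and $\nabla v_t$ is bounded. So the forms $q_t$ have a common domain and are locally Lipschitz in $t$ as forms on that domain. For fixed $F$,

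$$\dot q_t(F)=\int(\nabla f,\nabla v_t\,\nabla f)\,p_t.$$

On the core, Bochner's identity reads

$$\int(A_tf)^2p_t=\int\|\nabla^2f\|_{HS}^2\,p_t-\int(\nabla f,\nabla v_t\,\nabla f)\,p_t .$$

Consequently, on the whole domain of $A_t$,

$$-\dot q_t(F)\le|A_tF|^2. \tag{2.8}$$

Fix $0<u<T$ and $\varepsilon>0$, and define

$$\Lambda(t)=(t-u)(T-t),\qquad U_t=\int_u^t\dot\Lambda\,\dot M,\qquad F_t=(A_t+\varepsilon)^{-1}U_t,\qquad N(t)=\langle U_t,F_t\rangle.$$

The map $t\mapsto F_t$ is continuous in the form domain, and

$$N(t')-N(t)=\langle U_{t'}-U_t,F_t+F_{t'}\rangle-(q_{t'}-q_t)(F_t,F_{t'}).$$

So $N$ is Lipschitz. By (2.7), (2.8) and $|A_tF_t|\le|U_t|$,

$$\dot N=2\langle\dot U,F\rangle-\dot q(F)\le-\dot\Lambda\langle M,AF\rangle+|U|^2 .$$

We have $N(u)=0$ and $N(T)\ge0$. As $\mathbb EM_t$ is constant, $\mathbb EU_t=0$, and hence $A_tF_t\to U_t$ as $\varepsilon\downarrow0$. Dominated convergence yields

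$$0\le\int_u^T\big(|U|^2-\dot\Lambda\langle M,U\rangle\big)\,dt. \tag{2.9}$$

It remains to integrate by parts. Put $H_t=M_t-M_u$ and $K_t=\int_u^tH$, so that $U=\dot\Lambda H+2K$. First,

$$\int_u^T\big(|U|^2-\dot\Lambda\langle H,U\rangle\big)=\int_u^T\big(4|K|^2+2\dot\Lambda\langle H,K\rangle\big)=6\int_u^T|K|^2-(T-u)|K_T|^2 .$$

Second, (2.7) gives $\langle M_u,\dot M\rangle=-\frac12\frac d{dt}(B+|H|^2)$. Since $\Lambda$ vanishes at both ends,

$$-\int_u^T\dot\Lambda\langle M_u,U\rangle=\int_u^T\Lambda\dot\Lambda\langle M_u,\dot M\rangle=\frac12\int_u^T(\dot\Lambda^2-2\Lambda)(B+|H|^2).$$

Insert both in (2.9) and let $u\downarrow0$. Then $H_t\to h_t$ boundedly in mean square, $|K_t|^2\to t^2\psi(t)$, and $\dot\Lambda^2-2\Lambda\to T^2-6Tt+6t^2$. Division by $T^3$ gives (2.6). □

For a weight $\omega$ on $(0,\infty)$, write $I(f)=\int_0^\infty f(t)\,\omega(t)\,dt$. Competing estimators may depend on $t$.

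THEOREM 2.5: *Let $0<\nu<\infty$ and $\omega(t)=t^{-a-1}$. For every $\mathcal G$ there is an estimator $\tilde g$, with risk $\tilde R$, such that*

$$I\big(\tilde R(\cdot,g)\big)\le(1-\kappa(\nu))\,I\big(R(\cdot,g)\big)\qquad\text{for all }g\in\mathcal G. \tag{2.10}$$

*In particular, (1.2) holds for every prior.*

*Moreover, for $\kappa'<\kappa(\nu)$ there is an $\eta>0$, depending only on $\nu$ and $\kappa'$, with the following property. The same conclusions hold, with $\kappa'$, for every weight $\omega(t)=t^{-a-1}\ell(t)$ such that $\log\ell$ is $\eta$-Lipschitz in $\log t$. For $\nu=2$ we require in addition that $\ell$ be nonincreasing.*

PROOF: First let $\pi$ have finite support and $\omega(t)=t^{-a-1}$. Then $I(\varphi)$ and $I(\psi)$ are finite, and for $f\ge0$ and $0<s\le1$,

$$I(f(s\,\cdot))=s^aI(f). \tag{2.11}$$

Apply $I$ to (2.6). Since

$$\int_0^1(1-6s+6s^2)s^a\,ds=-\frac{a(1-a)}{(a+1)(a+2)(a+3)},$$

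we obtain

$$\frac{a(1-a)}{2(a+1)(a+2)}\,I(\varphi)\le(3-a)\,I(\psi).$$

Minkowski's inequality and (2.11) give $I(\psi)\le4(a+2)^{-2}I(|h|^2)$. Hence

$$I(|h|^2)\ge\kappa_0\,\big(I(B)+I(|h|^2)\big),\qquad \kappa_0=\frac{a(1-a)(a+2)}{8(a+1)(3-a)}. \tag{2.12}$$

Note that $\kappa(\nu)=\kappa_0\min(1,4/\nu^2)$. We now show that

$$I(R-B)\ge\min(1,4/\nu^2)\,I(|h|^2). \tag{2.13}$$

If $\nu\le2$, the function $t^{3/2}\omega(t)$ is nonincreasing. It is thus a mixture of indicators of intervals $(0,T)$, and (2.13) follows from (2.4).

If $\nu>2$, it is a mixture of indicators of intervals $(u,\infty)$. The infimum in (2.5) is attained at

$$\xi_u=\tfrac12\sqrt u\int_u^\infty h_t\,t^{-3/2}dt.$$

Put $z=h-\xi$. As a function of $u$, the infimum has derivative $-|z_u|^2u^{-3/2}$ and vanishes at infinity. So (2.5) gives $I(|z|^2)\le I(R-B)$.

Furthermore, $\dot\xi_u=-z_u/2u$, $\xi$ is bounded, and $|\xi_u|=O(\sqrt u\log(1/u))$ at zero. Thus $\xi_u=-\frac12\int_0^1z_{su}\,ds/s$, and Minkowski's inequality gives $I(|\xi|^2)\le a^{-2}I(|z|^2)$. Also $2\langle z_u,\xi_u\rangle=-2u\frac d{du}|\xi_u|^2$. Integrating by parts, with $(t\omega)'=-a\omega$, we find

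$$I(|h|^2)=I(|z|^2)+(1-2a)I(|\xi|^2)\le\frac{(1-a)^2}{a^2}I(|z|^2)=\frac{\nu^2}4I(|z|^2).$$

This proves (2.13). Together with (2.12), it gives

$$I(B)\le(1-\kappa(\nu))\,I(R) \tag{2.14}$$

for every finitely supported prior.

For the perturbed weights, take $\eta<\min(a,1-a)$, and $\eta<|a-\frac12|$ if $\nu\ne2$. The integrals of $\varphi$ and $\psi$ remain finite, and $t^{3/2}\omega$ remains monotone. In (2.11), the factor $s^a$ is replaced by a number between $s^{a+\eta}$ and $s^{a-\eta}$, and $(t\omega)'/\omega$ is within $\eta$ of $-a$. Nothing else about $\omega$ was used. Treating the positive and negative parts of $1-6s+6s^2$ separately, we see that all constants tend to those above as $\eta\downarrow0$. So (2.14) holds with $\kappa'$ for small $\eta$.

Finally, we remove the prior. Let $c(g)$ be the right-hand side of (2.10), and discard the $g$ with $c(g)=\infty$. Given $g_1,\dots,g_N$, consider the vectors in $\mathbb R^N$ that dominate the integrated risks of some estimator at these points. They form a convex subset $\mathcal C$ of $[0,\infty)^N$.

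If $(c(g_i))_i$ were outside the closure of $\mathcal C$, a probability vector would separate it strictly from $\mathcal C$. After mixing in a little of the uniform vector, all its entries would be positive. Its Bayes estimator would then contradict (2.14). Hence the sets

$$\{\tilde g:\ I(\tilde R(\cdot,g))\le c(g)+\varepsilon\},\qquad g\in\mathcal G,\ \varepsilon>0,$$

have the finite intersection property.

Fix $g_1$, and regard $\tilde g-g_1$ as an element of the $L^2$-space of the measure $\omega(t)\,dt\,\mathbb P_{t,g_1}(dy)$. For each $t$ the laws $\mathbb P_{t,g}$ are equivalent, so these convex sets are closed by Fatou's lemma. Those with $g=g_1$ are bounded. By weak compactness they have a common point, which satisfies (2.10). Integration over any prior gives (1.2). □

The perturbed weights locate the loss at small noise levels.

COROLLARY 2.6: *(i) In the white noise model, let $\pi$ be any prior, and suppose that*

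$$a=\liminf_{t\downarrow0}\frac{\log R(t,\pi)}{\log t}<1.$$

*Then $a=2/(2+\nu)$ with $0<\nu\le2$, and*

$$\liminf_{t\downarrow0}\frac{B(t,\pi)}{R(t,\pi)}\le1-\kappa(\nu).$$

*Thus efficiency implies $R(t,\pi)\le t^{1-o(1)}$.*

*(ii) In either model, let $\nu\neq2$, $\kappa'<\kappa(\nu)$ and $0<c<C$. There is an $L$, depending only on these numbers, with the following property. If $R(t,\pi)\le Ct^a$ for all $t$, and $R(t,\pi)\ge ct^a$ on $[t_0/L,Lt_0]$, then $B(t,\pi)\le(1-\kappa')R(t,\pi)$ for some $t$ in that interval.*

PROOF: (i) The minimum over $g$ of $t^{-1/2}\|g-g_0\|^2-2W(g-g_0)$ is a concave function of $t^{-1/2}$, with derivative $\|\hat g-g_0\|^2$. Its values lie between $-2\sup_gW(g-g_0)$ and 0. So $R$ is nondecreasing, and

$$\int_0^\infty R(t,\pi)\,t^{-3/2}dt\le4\,\mathbb E\sup_{\mathcal G}W<\infty.$$

This is the width formula mentioned in Section 1. It follows that $a\ge\frac12$. It also follows that $\int_0^1R\,t^{-a'-1}dt$ converges for $a'<a$ and diverges for $a'>a$.

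Given $\kappa'<\kappa(\nu)$, apply Theorem 2.5 with

$$\ell(t)=\min(t^{-\eta},\,t_0^{-2\eta}t^\eta)\ \text{ if }a>\tfrac12,\qquad \ell(t)=\min(t^{-\eta},\,t_0^{-\eta})\ \text{ if }a=\tfrac12.$$

Then $I(R)$ is finite and tends to infinity as $t_0\downarrow0$, while the contribution of any fixed interval $[\varepsilon,\infty)$ stays bounded. So $I(B)\le(1-\kappa')I(R)$ implies $\liminf B/R\le1-\kappa'$.

(ii) Apply Theorem 2.5 with $\kappa''\in(\kappa',\kappa(\nu))$ and $\ell(t)=\min(t/t_0,t_0/t)^\eta$. The interval contributes at least $2c(1-L^{-\eta})/\eta$ to $I(R)$, and its complement at most $2CL^{-\eta}/\eta$. For large $L$, having $B>(1-\kappa')R$ throughout the interval would contradict $I(B)\le(1-\kappa'')I(R)$. □

Under an entropy condition with $\nu<2$, a loss can also be exhibited at a prescribed noise level, with a constant that is no longer universal. Let $N(\delta,\mathcal G)$ be the covering number, and put

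$$w(\delta,g)=\mathbb E\sup\{W(g'-g):\ g'\in\mathcal G,\ \|g'-g\|\le\delta\},\qquad D(t,\pi)=\sqrt t\;\mathbb E(Z,\hat g).$$

The quantity $D/t$ is the number of degrees of freedom of the fit (see MEYER AND WOODROOFE (2000)).

THEOREM 2.7: *In the regression model, suppose that $\log N(\delta,\mathcal G)\le K\delta^{-\nu}$ for all $\delta>0$, where $0<\nu<2$. Then for all $t$ and $\pi$,*

$$R\le C_\nu(Kt)^a,\qquad D-B\le C_\nu\sqrt{Kt}\;(R-B)^{(2-\nu)/4}. \tag{2.15}$$

*Furthermore, for $c>0$ there are $\varepsilon,c'>0$, depending only on $c$ and $\nu$, with the following property. If $\mathcal G$ is convex and*

$$\int w(\delta,g)\,d\pi\ge c\sqrt K\,\delta^{1-\nu/2}\quad\text{at }\delta=\varepsilon(Kt)^{a/2}, \tag{2.16}$$

*then $R-B\ge c'(Kt)^a$.*

PROOF: Let $g_0\sim\pi$. Let $\zeta$ be the point nearest to $\hat g$ in a $\delta$-net of $\mathcal G$ with at most $\exp(CK\delta^{-\nu})$ points, and put $\bar Z=\mathbb E[Z\mid g_0,\zeta]$. The mean of $Z$ given an event of probability $p$ has squared norm at most $2\log(1/p)$. Hence $\mathbb E\|\bar Z\|^2\le CK\delta^{-\nu}$.

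The posterior mean is the gradient of a convex function of $y$, so it is monotone. Comparing $Z$ with a conditionally independent copy given $(g_0,\zeta)$ gives $\mathbb E(Z,m)\ge\mathbb E(\bar Z,m)$. Moreover, $\mathbb E(y-m,m-g_0)=0$ gives $B=\sqrt t\,\mathbb E(Z,m)$. Since $\mathbb E(Z,\zeta)=\mathbb E(\bar Z,\zeta)$, Dudley's bound and (1.1) yield

$$D-B\le\sqrt t\,\mathbb E(Z,\hat g-\zeta)+\sqrt t\,\mathbb E(\bar Z,\zeta-m)\le C_\nu\sqrt{Kt}\;\delta^{-\nu/2}\big(\delta+\sqrt{R-B}\big).$$

Let $\delta\downarrow\sqrt{R-B}$ to get the second bound in (2.15). For a point mass, $B=0$ and $R\le2D$, which gives the first.

If $\mathcal G$ is convex, then $(y-\hat g,\hat g-g_0)\ge(y-\hat g,g'-g_0)$ for all $g'\in\mathcal G$. Maximize over $\|g'-g_0\|\le\delta$ and take expectations. Under (2.16),

$$D-R\ge\sqrt t\int w(\delta,g)\,d\pi-\delta\sqrt R\ge\big(c\,\varepsilon^{1-\nu/2}-\sqrt{C_\nu}\,\varepsilon\big)(Kt)^a.$$

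Choose $\varepsilon$ so that the bracket is positive, and use $D-B\ge D-R$ in (2.15). □

These results are for normal errors, and the estimator of Theorem 2.5 is not given explicitly. They do not compare maximal risks at a single noise level, because a least favourable prior may change with $t$.

## 3. Applications

### 3.1. Isotonic regression

Let $x_k=k/n$ and $\mathcal G=\{g\text{ increasing},\ |g|\le1\}$. The entropy condition holds with $\nu=1$ (VAN DER VAART AND WELLNER (1996), Theorem 2.7.5).

LEMMA 3.1.1: *Suppose that $\pi_n$ gives mass at least $c>0$ to the functions with $g(x_{k+1})-g(x_k)\ge c/n$ for all $k$. Then for every fixed $\sigma$,*

$$\limsup_{n\to\infty}\frac{B(\sigma^2/n,\pi_n)}{R(\sigma^2/n,\pi_n)}<1.$$

*For $\kappa'<2/105$ and all large $n$, the ratio is at most $1-\kappa'$ for some $\sigma$ in a fixed compact subset of $(0,\infty)$.*

PROOF: Split the design into blocks of $j\ge3$ points. Let $f_i$ be the tent function with slopes $\pm c$ that vanishes at the ends of block $i$. For $g$ as in the statement, all the functions $g+\sum\pm f_i$ belong to $\mathcal G$. The $f_i$ are orthogonal, with norms of order $(j/n)^{3/2}$.

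Taking $j/n$ of order $\delta$, we get $w(\delta,g)\ge c_1\sqrt\delta$ for $C_1/n\le\delta\le c_1$. So (2.16) holds when $t$ is of order $1/n$, and Theorem 2.7 gives

$$c_2t^{2/3}\le R-B\le R\le C_2t^{2/3}.$$

This proves the first claim. The second is Corollary 2.6(ii), with $\kappa(1)=2/105$. □

### 3.2. Smooth functions

Let $\mathcal G$ be a Hölder ball of smoothness $\beta>d/2$ on $[0,1]^d$, observed on a regular grid. The entropy condition holds with $\nu=d/\beta$ (KOLMOGOROV AND TIHOMIROV (1959)).

LEMMA 3.2.1: *If $\pi_n((1-c)\mathcal G)\ge c$ for some $c\in(0,1)$, the conclusions of Lemma 3.1.1 hold, with $\kappa(d/\beta)$ in place of $2/105$.*

PROOF: Replace the tents by smooth bumps with disjoint supports, of height of order $\delta$ and width of order $\delta^{1/\beta}$, scaled so that all their signed sums lie in $c\,\mathcal G$. Their number is of order $\delta^{-\nu}$. So $w(\delta,g)\ge c_1\delta^{1-\nu/2}$ for $g\in(1-c)\mathcal G$ and $C_1n^{-1/\nu}\le\delta\le c_1$. Conclude as before. □

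### 3.3. Two-phase regression

The rate $n^{-1/2}$ does not suffice for efficiency. Let $x_k=k/n$ and $\mathcal G=\{1_{(-\infty,\gamma]}:\gamma\in\mathbb R\}$. This class satisfies (2.1) with $r=2$.

LEMMA 3.3.1: *For fixed $\sigma$ and every sequence of priors, $\limsup B/R<1$.*

PROOF: The number $n\|\hat g-g\|^2$ is an integer. Comparison with a neighbouring breakpoint shows that it is nonzero with probability at least $\Phi(-1/2\sigma)$. Hence $\sqrt n\|\hat g-g\|$ stays away, in mean square and uniformly in $g$, from every variable distributed as $\sigma\chi_q$, $q=0,1,2$. So $n\Delta(\sigma^2/n,g)$ is bounded away from zero. Apply Theorem 2.2 along subsequences. □

### 3.4. The size of the loss

Spheres show how far $\kappa(\nu)$ could be improved.

LEMMA 3.4.1: *The factor $1-\kappa(\nu)$ in (1.2) cannot be replaced by a number smaller than*

$$e(\nu)=\frac{\sqrt\pi\;\Gamma(1+a)}{2\,\Gamma(\frac12+a)}.$$

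PROOF: Take the uniform prior on the unit sphere in dimension $n$, so that $\hat g=y/\|y\|$. Put $u=\sigma^2$ and let $n\to\infty$. Then $\|y\|^2\to1+u$ and $R\to2-2(1+u)^{-1/2}$.

The posterior density of $x=(g_0,\hat g)$ is proportional to $(1-x^2)^{(n-3)/2}\exp(nx\|y\|/u)$. It concentrates at $x=(1+u)^{-1/2}$. By symmetry $m$ is a multiple of $\hat g$, so $B=1-\mathbb E\|m\|^2\to u/(1+u)$.

Both risks are at most $4\min(u,1)$. Their integrals against $u^{-a-1}du$ therefore converge, to $\Gamma(a)\Gamma(1-a)$ for $B$ and to $2\Gamma(1-a)\Gamma(\frac12+a)/(a\sqrt\pi)$ for $R$. The ratio is $e(\nu)$. □

As $\nu\downarrow0$, we have $\kappa(\nu)\sim3\nu/64$ and $1-e(\nu)\sim(\log2-\frac12)\nu$. The unavoidable loss is therefore of exact order $\nu$. For $\nu=1$ it lies between $1.9\%$ and $13.8\%$. We have not determined the best constant, and we do not know whether spheres are extremal for $\nu\le2$.
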